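\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}

\title{A fast discrete Hankel transform of arbitrary order\\ using filtered Mellin integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an algorithm that computes the discrete Hankel transform of any real order $\nu\geq0$, and evaluates Schl\"omilch and Fourier--Bessel expansions, in $\bigO(N\log N+N(\log\log(1/\epsilon))^2)$ operations for an entrywise accuracy $e^{-N}\leq\epsilon\leq1/10$. The implied constant does not depend on $\nu$ and, given the nodes, there is no precomputation. Operations are counted in exact arithmetic with unit-cost exponentials and logarithms. For arbitrary nodes the algorithm calls discrete Fourier transforms of total length $\bigO(Z+\log(1/\epsilon))$, where $Z$ is the number of positive roots of $J_\nu$ up to the product of the largest radius and the largest frequency. The main tool is a filtered Mellin integral for $J_\nu$, with error bounds that are uniform in the order and hold through the turning point.
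\end{abstract}

\section{Introduction}
The Hankel transform of order $\nu\geq0$ sends a function $f$ on $[0,1]$ to $\int_0^1f(r)J_\nu(r\omega)r\,dr$, where $J_\nu$ is the Bessel function of the first kind. It describes the Fourier transform of a radial function times a spherical harmonic, and its order grows with the degree of the harmonic. Discretizing the transform or its inverse leads to the sums
\begin{equation}\label{eq:sums}
 f_k=\sum_{n=1}^Nc_nJ_\nu(r_k\omega_n),\qquad 1\leq k\leq M,
\end{equation}
where $0\leq r_k\leq1$ and $0\leq\omega_n\leq p$. Let $j_{\nu,n}$ be the $n$th positive root of $J_\nu$. Three cases with $M=N$ are of particular interest:
\begin{enumerate}
\item[(1)] Schl\"omilch expansions, where $\omega_n=n\pi$;
\item[(2)] Fourier--Bessel expansions, where $\omega_n=j_{\nu',n}$ for some $0\leq\nu'\leq\nu$, usually $\nu'=\nu$;
\item[(3)] the discrete Hankel transform (DHT)~\cite{Johnson}, where $\omega_n=j_{\nu,n}$ and $r_k=j_{\nu,k}/j_{\nu,N+1}$.
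\end{enumerate}

Townsend~\cite{Townsend} computed these sums with an error of $\bigO(\epsilon\sum_n|c_n|)$ in
\[
 \bigO\bigl(N(\log N)^2\log(1/\epsilon)^d/\log\log N\bigr)
\]
operations, where $d=1,2,3$ for the three tasks. His algorithm takes $\nu$ to be a fixed integer, with $r_k=k/N$ in (1) and (2), $\nu'=0$ in (2), and $\nu=0$ in (3). Beckman and O'Neil~\cite{BO} extended it to arbitrary nodes. For fixed $\nu$ and $\epsilon$ they reach $\bigO(N\log N)$ operations, but this is multiplied by a number of expansion terms that grows with both $\nu$ and $1/\epsilon$.

In this paper we remove that multiplier. Let $Z$ be the number of roots of $J_\nu$ in $(0,p]$ and let $L=\log(1/\epsilon)$, where $0<\epsilon\leq1/10$. For every real $\nu\geq0$ and any nodes, we compute~\eqref{eq:sums} with an error of at most $\epsilon\sum_n|c_n|$ using
\begin{equation}\label{eq:main}
 \begin{gathered}
 \text{discrete Fourier transforms (DFTs) of total length }\bigO(Z+L)\\
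 \text{and }\bigO\bigl((M+N+Z+L)(\log L)^2\bigr)\text{ other operations}
 \end{gathered}
\end{equation}
(Theorem~\ref{thm:main}). The constants are absolute. In tasks (1)--(3) we have $Z\leq N$, however large $\nu$ is. With the fast Fourier transform (FFT), and for $\epsilon\geq e^{-N}$, each task therefore costs
\begin{equation}\label{eq:tasks}
 \bigO\bigl(N\log N+N(\log\log(1/\epsilon))^2\bigr)
\end{equation}
operations. A simpler version, without fast polynomial arithmetic, costs $\bigO(N\log(N/\epsilon))$.

The dependence on $\epsilon$ matters, because a typical entry of the DHT matrix of order $0$ has size $N^{-1/2}$ and a useful tolerance must shrink with $N$. For $\epsilon=N^{-A}$ with $A$ fixed, the bound of~\cite{Townsend} for task (3) is $\bigO(N(\log N)^5/\log\log N)$, while both of our versions cost $\bigO(N\log N)$. Replacing the FFT by the exact algorithm of~\cite{OpenAI} lowers the first version to $\bigO(N(\log N)^{1-10^{-13}})$. Conversely, at such accuracies an algorithm for~\eqref{eq:sums} with arbitrary nodes and one fixed order gives an equally fast approximate DFT (Proposition~\ref{prop:converse}).

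Our approach does not use asymptotic expansions of $J_\nu$. We write $zJ_\nu(z)$ as a Mellin integral, keep only the frequencies that are active at a given scale of $z$, and apply the trapezium rule. This expresses $J_\nu(r\omega)$, scale by scale, as a short sum of powers of $r\omega$, and each power separates into a function of $r$ times a function of $\omega$.

We count exact arithmetic operations on complex numbers, comparisons, exponentials, logarithms and array indexing, each at unit cost. The nodes are part of the input. All other work is counted, including every special function value. We have not analyzed rounding errors, our constants are large, and we report no numerical experiments. Except in Section~\ref{sec:converse}, $C$ and the constants implied by $\bigO(\cdot)$ in our estimates are absolute. We write $\underline c$ for the vector of coefficients, $\mathbf J$ for the matrix $(J_\nu(r_k\omega_n))$, and $s=\sigma+\ii t$ for a complex variable. An integer $\ell\geq8$ sets the working accuracy.

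Section~\ref{sec:existing} reviews earlier methods. Section~\ref{sec:mellin} proves the error bounds for the filtered integral, and Section~\ref{sec:powers} turns them into approximations of $J_\nu$. Section~\ref{sec:scheme} gives the algorithm, and Section~\ref{sec:tasks} applies it to tasks (1)--(3).

\section{Existing methods}\label{sec:existing}
We group earlier work by the structure that it exploits, and indicate which ideas we borrow.

\subsection{Asymptotic expansions}
The method of~\cite{Townsend} covers most of $\mathbf J$ by rectangles on which Hankel's expansion is accurate, and applies each term of the expansion with cosine and sine transforms. That paper notes that its DHT deteriorates quickly with $\nu$, and expects the region $z\approx\nu$ to be the main difficulty for large orders.

The closest result to ours is~\cite[Thm.~4.1]{BO}. For integer $\nu$ it combines $K_1$ terms of a local expansion with $K_2$ terms of Hankel's expansion, applied by nonuniform FFTs, at a cost of
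\[
 \bigO\bigl((K_1+K_2)(M+N)\log\min(M,N)+K_2\,p'\log p'\bigr).
\]
Here $K_1$ and $K_2$ depend on $\nu$ and $\epsilon$, and the method is intended for moderate orders. The number $p'$ is the product of the lengths of the two intervals spanned by the nodes. It is comparable to $p$ when both sets of nodes extend toward the origin. For nodes clustered far from the origin $p'$ can be much smaller than $p$, and our bound does not exploit this.

\subsection{Multipole and butterfly schemes}
Kapur and Rokhlin~\cite{KR} treat order $0$ on equally spaced nodes, in $\bigO(N\log N)$ operations at fixed accuracy, using a cosine transform and the fast multipole method. The butterfly scheme of O'Neil, Woolfe and Rokhlin~\cite{OWR} handles general orders and applies the matrix in $\bigO(N\log N)$ operations at fixed accuracy. It first needs a compression stage, whose observed cost is quadratic in $N$.

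\subsection{Logarithmic coordinates}
In the variables $\log r$ and $\log\omega$ the Hankel transform is a convolution. This observation underlies the methods of Siegman~\cite{Siegman}, Talman~\cite{Talman} and Hamilton~\cite{Hamilton}, the nonuniform method of Liu and Zhang~\cite{LZ}, and a recent quantum algorithm~\cite{Prakash}. We take from Talman's method the use of the Mellin transform, through which the order enters only as a table of phases.

These methods approximate the continuous transform. For the sums~\eqref{eq:sums} a single logarithmic grid is wasteful, since resolving $J_0(z)$ on $[1,N]$ in this way takes about $N\log N$ points. Our contribution is a localization of the Mellin integral, with bounds uniform in $\nu$, that brings the total length down to $\bigO(Z+L)$. Treating coarser scales with fewer frequencies is in the spirit of multilevel summation~\cite{Brandt}.

\subsection{Fourier transforms}
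We use the Gaussian nonuniform FFT of Dutt and Rokhlin~\cite{DR}, with the factorization of the Gaussian from~\cite{GL}. The idea of evaluating local expansions by fast polynomial arithmetic, which turns a factor of $L$ into $(\log L)^2$, is due to Pan, Reif and Tate~\cite{PRT,Reif}.

A recent preprint~\cite{OpenAI} computes the DFT of every length $n$ in $\bigO(n(\log n)^{1-10^{-13}})$ operations. Its model is exact complex arithmetic with unrestricted coefficients and a supplied root of unity, which our model includes. We rely on it only for the bounds containing the exponent $1-10^{-13}$.

\section{A filtered Mellin integral for Bessel functions}\label{sec:mellin}
As a function of $\log z$, the function $J_\nu(z)$ oscillates with frequency about $\sqrt{z^2-\nu^2}$ when $z>\nu$. Discarding the frequencies far above $D$ should therefore preserve it for $z\leq\sqrt{\nu^2+D^2}$ and remove it for much larger $z$. In this section we prove a quantitative form of this statement.

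\subsection{The Mellin transform}
For $j\geq0$ and $z>0$ let
\[
 \mu_j=\nu+1+2j,\qquad R_j(z)=z\,\frac{(-1)^j(z/2)^{\nu+2j}}{j!\,\Gamma(\nu+j+1)},
\]
so that $zJ_\nu(z)=\sum_{j\geq0}R_j(z)$~\cite[(10.2.2)]{DLMF}. The log-convexity of $\Gamma$ gives $j!\,\Gamma(\nu+j+1)\geq\Gamma(1+j+\nu/2)^2$. Since $\Gamma(1+x)\geq(x/e)^x$ for $x\geq0$, with the convention $0^0=1$,
\begin{equation}\label{eq:term}
 |R_j(z)|\leq z\Bigl(\frac{ez}{\nu+2j}\Bigr)^{\nu+2j}\leq\mu_j\Bigl(\frac{ez}{\mu_j}\Bigr)^{\mu_j}.
\end{equation}
The Mellin transform of $zJ_\nu(z)$ is the classical quotient
\[
 \Phi(s)=2^s\,\frac{\Gamma((\nu+1+s)/2)}{\Gamma((\nu+1-s)/2)}.
\]
Its only singularities are simple poles at the points $-\mu_j$, where $\Phi(s)z^{-s}$ has residue $R_j(z)$. Also $|\Phi(\ii t)|=1$ and $\Phi(-s)=1/\Phi(s)$. For fixed $\nu$ and bounded $\sigma$, Stirling's formula shows that $|\Phi(\sigma+\ii t)|/|t|^{\sigma}$ is bounded as $|t|\to\infty$. This justifies the contour shifts below. We write $\int_{(\sigma)}$ for the upward integral along $\re s=\sigma$.

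Call an integer $\eta\geq2$ \emph{regular} if $|\eta-\mu_j|\geq1/2$ for all $j$. The $\mu_j$ are spaced by $2$, so of two consecutive integers $\geq2$ at least one is regular.

\begin{lemma}\label{lem:phi}
Let $\eta\geq2$ be an integer and let $t$ be real. Then
\begin{align}
 |\Phi(\eta+\ii t)|&\leq(\nu^2+\eta^2+t^2)^{\eta/2},\label{eq:right}\\
 |\Phi(-\eta+\ii t)|&\leq(\nu^2-\eta^2+t^2)^{-\eta/2}&&\text{if }\nu>\eta,\label{eq:left1}\\
 |\Phi(-\eta+\ii t)|&\leq(2e)^\eta(\eta^2+t^2)^{-\eta/2}&&\text{if $\eta$ is regular.}\label{eq:left2}
\end{align}
Moreover, for regular $\eta$ and $z>0$,
\begin{equation}\label{eq:MB}
 zJ_\nu(z)=\sum_{\mu_j<\eta}R_j(z)+\frac1{2\pi\ii}\int_{(-\eta)}\Phi(s)z^{-s}\,ds.
\end{equation}
\end{lemma}
\begin{proof}
From $|\Gamma(\bar w)|=|\Gamma(w)|$ and $\Gamma(w+1)=w\Gamma(w)$ we get the exact formula
\[
 |\Phi(\eta+\ii t)|=|\Phi(-\eta+\ii t)|^{-1}=\prod_{j=0}^{\eta-1}|\nu+\ii t+d_j|,\qquad d_j=2j+1-\eta.
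\]
The $d_j$ are symmetric about $0$, so the product equals $\prod_j|(\nu+\ii t)^2-d_j^2|^{1/2}$. As $|d_j|<\eta$, this gives~\eqref{eq:right} and~\eqref{eq:left1}.

Let $\eta$ be regular. The numbers $\nu+d_j=\mu_j-\eta$ are spaced by $2$ and have modulus at least $1/2$, so the $k$th smallest modulus is at least $k/2$. The product is therefore at least
\[
 \prod_{k=1}^\eta\Bigl(\frac{k^2}4+t^2\Bigr)^{1/2}\geq\frac{\eta!}{(2\eta)^\eta}(\eta^2+t^2)^{\eta/2}\geq\frac{(\eta^2+t^2)^{\eta/2}}{(2e)^\eta},
\]
which is~\eqref{eq:left2}. By the residue theorem, the right-hand side of~\eqref{eq:MB} is the same for all regular $\eta$. By~\eqref{eq:left2} its integral term has modulus at most $\eta(2ez/\eta)^\eta$, which tends to $0$ as $\eta\to\infty$.
\end{proof}

\subsection{A low-pass filter}
For $D>0$ put $B=300D$ and define
\[
 \chi_D(s)=e^{-y}\sum_{j=0}^{\ell-1}\frac{y^j}{j!},\qquad y=-\frac{\ell s^2}{B^2}.
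\]
This filter is known from spectral approximation~\cite{Hoffman,Tanner}. Its derivative with respect to $y$ is $-e^{-y}y^{\ell-1}/(\ell-1)!$. Hence, for real $t$, the value $\chi_D(\ii t)$ lies in $[0,1]$ and is nondecreasing in $D$.

\begin{lemma}\label{lem:filter}
If $|\sigma|\leq D$, then
\[
 |\chi_D(s)|\leq2.01^\ell e^{-\ell t^2/(2B^2)},\qquad
 |1-\chi_D(s)|\leq\min\Bigl\{\Bigl(\frac{|s|}{150D}\Bigr)^{2\ell},\,3^\ell\Bigr\}.
\]
\end{lemma}
\begin{proof}
We have $\sum_{j<\ell}|y|^j/j!\leq2^\ell e^{|y|/2}$ and $-\re y+|y|/2=\ell(3\sigma^2-t^2)/(2B^2)$. This gives the first bound, and also $|1-\chi_D(s)|\leq1+2.01^\ell\leq3^\ell$. Next,
\[
 1-\chi_D(s)=\frac{y^\ell}{(\ell-1)!}\int_0^1e^{-yu}u^{\ell-1}\,du,\qquad -\re y\leq\frac{\ell\sigma^2}{B^2}.
\]
Using $\ell!\geq(\ell/e)^\ell$ we find $|1-\chi_D(s)|\leq(e^{1+\sigma^2/B^2}|s|^2/B^2)^\ell\leq(2|s|/B)^{2\ell}$.
\end{proof}

\subsection{Error bounds that are uniform in the order}
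Define the filtered kernel and two scales by
\[
 K_D(z)=\frac1{2\pi\ii}\int_{(0)}\Phi(s)\chi_D(s)z^{-s}\,ds,\qquad
 \rho(D)=\sqrt{\nu^2+D^2},\qquad\Delta(D)=\frac{D^2}{\nu^2+D^2}.
\]
The function $\Delta$ is nondecreasing, with values in $(0,1]$. Call $D$ \emph{admissible} if $D\Delta(D)\geq5\ell$. In particular, $D$ is admissible if $D\geq\max(\nu,10\ell)$.

\begin{lemma}\label{lem:main}
Let $D$ be admissible and $z>0$. Write $\rho=\rho(D)$, $\Delta=\Delta(D)$, $\rho_+=\rho(1200D)$, $\Delta_+=\Delta(1200D)$ and $\rho_-=\rho e^{-5\Delta}$. Then
\begin{align}
 |zJ_\nu(z)-K_D(z)|&\leq100D\,2^{-\ell}(z/\rho)^{1/\Delta}&&\text{if }z\leq\rho,\label{eq:pass}\\
 |K_D(z)|&\leq100D\,2^{-\ell}(\rho_+/z)^{1/\Delta_+}&&\text{if }z\geq\rho_+,\label{eq:stop}\\
 |zJ_\nu(z)|&\leq100D\,2^{-\ell}(z/\rho_-)^{1/\Delta}&&\text{if $z\leq\rho_-$ and $D\leq\nu$.}\label{eq:small}
\end{align}
\end{lemma}
\begin{proof}
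Choose a regular $\eta$ with $\ell/\Delta\leq\eta<\ell/\Delta+2$ and put $\kappa=\eta\Delta$. Then $\ell\leq\kappa\leq5\ell/4$, and admissibility gives $\eta\leq D/4$. We first show that, for $s=-\eta+\ii t$,
\begin{equation}\label{eq:line}
 |\Phi(s)|\leq25^\kappa(\nu^2+|s|^2)^{-\eta/2}.
\end{equation}
If $\nu\geq2\eta$, then $\nu^2-\eta^2\geq\frac35(\nu^2+\eta^2)$, and~\eqref{eq:left1} gives
\[
 |\Phi(s)|(\nu^2+|s|^2)^{\eta/2}\leq\Bigl(1+\frac{2\eta^2}{\nu^2-\eta^2}\Bigr)^{\eta/2}\leq e^{5\eta\Delta(\eta)/3}\leq e^{5\kappa/3}.
\]
If $\nu<2\eta$, then $\nu<D/2$, so $\Delta>4/5$ and $\eta\leq5\kappa/4$. Also $\nu^2+|s|^2\leq5|s|^2$. By~\eqref{eq:left2} the same quantity is then at most $(2e\sqrt5)^{5\kappa/4}\leq25^\kappa$. This proves~\eqref{eq:line}.

Bernoulli's inequality gives
\[
 \Bigl(\frac{\nu^2+|s|^2}{\rho^2}\Bigr)^{1/\Delta}=\Bigl(1+\Delta\Bigl(\frac{|s|^2}{D^2}-1\Bigr)\Bigr)^{1/\Delta}\geq\frac{|s|^2}{D^2}.
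\]
Combining this with~\eqref{eq:line}, we obtain a bound in which $\nu$ no longer appears:
\begin{equation}\label{eq:key}
 \rho^\eta|\Phi(s)|\leq(25D/|s|)^\kappa,\qquad\re s=-\eta.
\end{equation}

\emph{Proof of~\eqref{eq:pass}.} Shift the contour in $K_D$ to $\re s=-\eta$ and subtract the result from~\eqref{eq:MB}:
\[
 zJ_\nu(z)-K_D(z)=\sum_{\mu_j<\eta}\bigl(1-\chi_D(-\mu_j)\bigr)R_j(z)+\frac1{2\pi\ii}\int_{(-\eta)}\Phi(s)\bigl(1-\chi_D(s)\bigr)z^{-s}\,ds.
\]
By Lemma~\ref{lem:filter}, \eqref{eq:key} and $\ell\leq\kappa\leq2\ell$, the quantity $\rho^\eta|\Phi(s)(1-\chi_D(s))|$ is at most $6^{-\kappa}$ when $|s|\leq150D$, and at most $(75D/|s|)^\kappa$ otherwise. In both cases it is at most $2^{-\ell}\min(1,150D/|t|)^2$. The integral term is therefore at most $96D2^{-\ell}(z/\rho)^\eta$, and $\eta\geq1/\Delta$.

The sum is empty unless $\nu<\eta$. In that case $\eta\leq5\kappa/4<2\ell$ and $e\rho\leq4D$. For $\mu_j<\eta$, Lemma~\ref{lem:filter} and~\eqref{eq:term} give
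\[
 |1-\chi_D(-\mu_j)|\,|R_j(\rho)|\leq\Bigl(\frac{\mu_j}{150D}\Bigr)^{2\ell}\mu_j\Bigl(\frac{4D}{\mu_j}\Bigr)^{2\ell}\leq2\ell\Bigl(\frac2{75}\Bigr)^{2\ell}.
\]
There are at most $\ell$ such terms, and they add up to less than $2^{-\ell}$. Finally, $R_j(z)=R_j(\rho)(z/\rho)^{\mu_j}$ and $\mu_j\geq1+\nu\geq1+\nu^2/D^2=1/\Delta$. This proves~\eqref{eq:pass}.

\emph{Proof of~\eqref{eq:small}.} Here $\eta<\nu$, so the sum in~\eqref{eq:MB} is empty. As $\Delta\leq1/2$, we have $\nu^2/\rho^2=1-\Delta\geq4^{-\Delta}$. Thus~\eqref{eq:line} gives $\rho^\eta|\Phi(s)|\leq25^\kappa(\rho/\nu)^\eta\leq50^\kappa$. Together with~\eqref{eq:key} and $50e^{-5}<1/2$, this yields
\[
 \rho_-^\eta|\Phi(s)|=e^{-5\kappa}\rho^\eta|\Phi(s)|\leq2^{-\ell}\min\bigl(1,D/(2|t|)\bigr)^2.
\]
Integrating, we find $|zJ_\nu(z)|\leq D2^{-\ell}(z/\rho_-)^\eta$.

\emph{Proof of~\eqref{eq:stop}.} Now take $\eta=\lceil4\ell/\Delta_+\rceil$ and $\kappa=\eta\Delta_+$. Then $4\ell\leq\kappa\leq5\ell$ and $\eta\leq5\ell/\Delta\leq D$. Shift the contour to $\re s=\eta$, which crosses no pole. Since $1200D=4B$, the bound~\eqref{eq:right} gives
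\[
 \rho_+^{-\eta}|\Phi(s)|\leq\Bigl(1+\Delta_+\Bigl(\frac{|s|^2}{16B^2}-1\Bigr)\Bigr)^{\eta/2}\leq\exp\Bigl(\frac{5\ell|s|^2}{32B^2}-2\ell\Bigr).
\]
By Lemma~\ref{lem:filter} it follows that $\rho_+^{-\eta}|\Phi(s)\chi_D(s)|\leq2^{-\ell}e^{-\ell t^2/(4B^2)}$. Hence $|K_D(z)|\leq B(\pi\ell)^{-1/2}2^{-\ell}(\rho_+/z)^\eta$, and $B(\pi\ell)^{-1/2}\leq60D$.
\end{proof}

\subsection{The trapezium rule}
Discretizing the filtered integral makes the kernel periodic in $\log z$.

\begin{lemma}\label{lem:trap}
Let $(\psi,K)$ be $(\chi_D,K_D)$ or $(\chi_D-\chi_{D'},K_D-K_{D'})$, where $D'<D$ are admissible. Let $P>0$, $h=2\pi/P$ and $Q=\lceil100DP\rceil$. Then, for $z>0$,
\[
 \biggl|\frac1P\sum_{|q|\leq Q}\Phi(\ii qh)\psi(\ii qh)z^{-\ii qh}-\sum_{n\in\mathbb Z}K(ze^{nP})\biggr|\leq6D\,2^{-\ell}.
\]
\end{lemma}
\begin{proof}
Shifting the contour to $\re s=\pm1/2$ shows that $K(e^x)$ decays exponentially as $|x|\to\infty$. Its Fourier transform $\Phi(\ii t)\psi(\ii t)$ also decays exponentially. By Poisson summation, the two expressions agree if $q$ runs over all of $\mathbb Z$. We have $0\leq\psi(\ii t)\leq\chi_D(\ii t)$ and $Qh\geq2B$. By Lemma~\ref{lem:filter} the omitted terms add up to at most
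\[
 \frac{2.01^\ell}{\pi}\int_{2B}^\infty e^{-\ell t^2/(2B^2)}\,dt\leq\frac{B}{2\pi\ell}(2.01e^{-2})^\ell\leq6D\,2^{-\ell}.\qedhere
\]
\end{proof}

\subsection{Counting the roots}
We will take $P$ proportional to $\Delta(D)$, so that $Q$ is proportional to $D\Delta(D)$. This product is controlled by the number of roots.

\begin{lemma}\label{lem:roots}
If $p>\nu$ and $D=\sqrt{p^2-\nu^2}$, then $D\Delta(D)\leq17(Z+1)$.
\end{lemma}
\begin{proof}
The function $u(x)=J_\nu(e^x)$ solves $u''+(e^{2x}-\nu^2)u=0$. On the interval $\log\rho(D/2)<x<\log p$ the coefficient exceeds $D^2/4$. This interval has length $-\frac12\log(1-\frac34\Delta(D))\geq\frac38\Delta(D)$. By Sturm's comparison theorem, each of its open subintervals of length $2\pi/D$ contains a root. Thus $Z\geq\lfloor3D\Delta(D)/(16\pi)\rfloor$.
\end{proof}

\section{Bessel functions as piecewise sums of powers}\label{sec:powers}
We now construct approximations to $J_\nu$ that cover $[0,p]$. From here on let
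\[
 W=Z+\ell,\qquad\gamma=\min\Bigl\{1,\Bigl(\frac{Z+1}{\nu+1}\Bigr)^{1/3}\Bigr\},\qquad E=\ell^{1/3}2^{-\ell}\gamma.
\]
Since $W\leq\ell(Z+1)$, we have
\begin{equation}\label{eq:E}
 2^{-\ell}\min\bigl\{1,(W/(\nu+1))^{1/3}\bigr\}\leq E.
\end{equation}

\subsection{Polynomial arithmetic and the gamma function}\label{sec:poly}
Let $\Lambda=(\log\ell)^2$ if fast polynomial arithmetic is used, and $\Lambda=\ell$ for the schoolbook methods. We need the following standard facts~\cite[Chaps.~9--10]{vzGG},~\cite{BLS}. Expanding a product of $\ell$ linear factors, or inverting a power series to order $\bigO(\ell)$, costs $\bigO(\ell\Lambda)$ operations. A Vandermonde matrix with $n$ nodes and $\bigO(\ell)$ columns, or its transpose, can be applied in $\bigO((n+\ell)\Lambda)$ operations, by taking the nodes in batches of $\ell$. In particular, $n$ values of $\chi_D$ cost $\bigO((n+\ell)\Lambda)$.

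\begin{lemma}\label{lem:gamma}
At any $n$ points $w$ with $\re w>0$, the values $\Gamma(w)$ can be computed with relative error at most $2\cdot4^{-\ell}$ in $\bigO((n+\ell)\Lambda)$ operations.
\end{lemma}
\begin{proof}
Write $\Gamma(w)=\Gamma(\zeta)/\prod_{j=0}^{\ell-1}(w+j)$ with $\zeta=w+\ell$, and use Stirling's series
\[
 \log\Gamma(\zeta)\approx(\zeta-\tfrac12)\log\zeta-\zeta+\tfrac12\log2\pi+\sum_{j=1}^{\ell-1}\frac{B_{2j}}{2j(2j-1)\zeta^{2j-1}}.
\]
For $\re\zeta>0$ the remainder is at most $2^\ell$ times the modulus of the first neglected term~\cite[Sec.~5.11(ii)]{DLMF}. As $|B_{2\ell}|\leq4(2\ell)!/(2\pi)^{2\ell}$ and $|\zeta|\geq\ell$, it is at most $(2/\pi^2)^\ell\leq4^{-\ell}$. The Bernoulli numbers $B_{2j}$ come from inverting the series $(e^x-1)/x$. Apart from elementary functions, it remains to evaluate two polynomials of degree $\bigO(\ell)$, one in $w$ and one in $1/\zeta$.
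\end{proof}

\subsection{The approximations}
The next proposition is the basis of the algorithm. The number of terms decreases geometrically from one scale to the next, and all scales share one frequency spacing $h$.

\begin{proposition}\label{prop:powers}
Given $\nu\geq0$, $p>0$ and $\ell\geq8$, one can compute in $\bigO(W\Lambda)$ operations numbers $\bar p\geq p$, $\delta>0$ and $h>0$, integers $S\geq0$ and
\[
 Q_0\geq\dots\geq Q_{S-1}\geq\ell,\qquad Q_m\leq CW2^{-m},
\]
coefficients $\beta_{m,q}$, and a polynomial $T$ of degree $\bigO(\ell)$, with the following properties. Let $p_m=\bar pe^{-m\delta}$. For $0\leq m<S$ and $p_{m+2}\leq z\leq p_m$,
\begin{equation}\label{eq:block}
 \biggl|J_\nu(z)-\frac1z\sum_{|q|\leq Q_m}\beta_{m,q}\Bigl(\frac{\bar p}z\Bigr)^{\ii qh}\biggr|\leq CE,\qquad
 \frac{2^{-\ell}}z\sum_{|q|\leq Q_m}|\beta_{m,q}|\leq CE.
\end{equation}
For $0\leq z\leq p_S$,
\begin{equation}\label{eq:tail}
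 |J_\nu(z)-z^\nu T(z^2)|\leq CE.
\end{equation}
\end{proposition}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}
\hline
 & Role & Case A & Case B\\
\hline
 $D_m$ & bandwidth & $\max\{(10\ell\nu^2)^{1/3},\max(p^2-\nu^2,0)^{1/2}\}$ & $\max(p_m,\nu)$\\
 $\bar p$ & largest argument & $\rho(D_0)$ & $p$\\
 $\delta$ & width of a scale & $5\Delta(D_0)$ & $\log2$\\
 $P$ & period & $10^6\Delta(D_0)$ & $13$\\
 $S$ & number of scales & $1$ & $\min\{m\geq0:p_m\leq z_0\}$\\
\hline
\end{tabular}
\caption{Parameters of the algorithm. Case A is $\nu\geq10\ell$ and $p\leq\sqrt2\nu$; Case B is everything else. In Case B, $z_0=10^5\ell$ if $\nu<10\ell$, and $z_0=\nu/10$ otherwise.}
\label{tab:parameters}
\end{table}

\begin{proof}
Take the parameters from Table~\ref{tab:parameters}, and set $h=2\pi/P$ and $Q_m=\lceil100D_mP\rceil$. For each $m<S$ we will choose a pair $(\psi,K)$ as in Lemma~\ref{lem:trap} with $D=D_m$. We then let
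\[
 \beta_{m,q}=P^{-1}\Phi(\ii qh)\psi(\ii qh)\,\bar p^{-\ii qh},
\]
with $\Phi$ evaluated by Lemma~\ref{lem:gamma}. In both cases $D$ will be admissible and $P\geq\Delta(D)$, so $DP\geq5\ell$. Hence $Q_m\geq\ell$ and $\sum_q|\beta_{m,q}|\leq CD$, and the inexact values of $\Phi$ change the sum in~\eqref{eq:block} by at most $CD2^{-\ell}$. By Lemma~\ref{lem:trap}, both parts of~\eqref{eq:block} follow once we show that, for $p_{m+2}\leq z\leq p_m$,
\begin{equation}\label{eq:goal}
 |K(z)-zJ_\nu(z)|+\sum_{n\neq0}|K(ze^{nP})|\leq CD2^{-\ell},\qquad\frac{D2^{-\ell}}z\leq CE.
\end{equation}
The coefficients for scale $m$ cost $\bigO(Q_m\Lambda)$ operations, so the bound on $Q_m$ gives a total of $\bigO(W\Lambda)$.

\emph{Case A: $p$ is near or below the turning point.} Write $D=D_0$, use the notation of Lemma~\ref{lem:main}, and take $\psi=\chi_D$. We have $D\leq\nu$ and $p\leq\rho\leq\sqrt2\nu$. Thus $D\Delta=D^3/\rho^2\geq5\ell$, and $D$ is admissible. By Lemma~\ref{lem:roots},
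\[
 D\Delta\leq\max\{10\ell,17(Z+1)\}\leq17W,
\]
so $Q_0\leq CW$. Also $(D/\nu)^3\leq\min(1,2D\Delta/\nu)$. Hence~\eqref{eq:E} gives $D2^{-\ell}/\nu\leq CE$.

Let $\rho e^{-10\Delta}\leq z\leq\rho$. Then $z\geq e^{-5}\nu$, which gives the second part of~\eqref{eq:goal}. The term $|K(z)-zJ_\nu(z)|$ is bounded by~\eqref{eq:pass}. For $n\leq-1$ we have $ze^{nP}\leq\rho_-e^{-|n|\Delta}$, so~\eqref{eq:pass} and~\eqref{eq:small} give
\[
 |K(ze^{nP})|\leq200D2^{-\ell}e^{-|n|}.
\]
For $n\geq1$ we use $\rho_+\leq\rho e^{720000\Delta}$ and $\Delta_+\leq1200^2\Delta$. Then $ze^{nP}\geq\rho_+e^{200000n\Delta}$, and~\eqref{eq:stop} gives
\[
 |K(ze^{nP})|\leq100D2^{-\ell}e^{-n/8}.
\]
Summing over $n$ proves~\eqref{eq:goal}. Finally $p_1=\rho_-\geq e^{-5/2}\nu$. For $z\leq p_1$ the bound~\eqref{eq:small} gives $|J_\nu(z)|\leq100D2^{-\ell}/\rho_-\leq CE$, so~\eqref{eq:tail} holds with $T=0$.

\emph{Case B: dyadic scales.} If $p>\sqrt2\nu$, then Lemma~\ref{lem:roots} gives $\nu<p\leq49(Z+1)$. Otherwise $\nu<10\ell$ and $p<15\ell$. In either event $p+\nu+1\leq CW$, so $2^{-\ell}\leq CE$ by~\eqref{eq:E}.

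Fix $m<S$ and write $D=D_m$. Since $p_m>z_0$, we have $\max(\nu,10\ell)\leq D\leq10p_m$. Thus $D$ is admissible, $Q_m\leq CW2^{-m}$, and the second part of~\eqref{eq:goal} holds. The $Q_m$ are nonincreasing because the $D_m$ are. We choose $\psi$ so that
\begin{equation}\label{eq:three}
 \begin{aligned}
 |K(z)-zJ_\nu(z)|&\leq CD2^{-\ell}&&\text{for }p_m/4\leq z\leq p_m,\\
 |K(z)|&\leq CD2^{-\ell}\cdot z/(10^{-5}p_m)&&\text{for }z\leq10^{-5}p_m,\\
 |K(z)|&\leq CD2^{-\ell}\cdot10^5p_m/z&&\text{for }z\geq10^5p_m.
 \end{aligned}
\end{equation}
As $e^{13}>4\cdot10^5$, these bounds imply~\eqref{eq:goal} by summing two geometric series. To obtain them we use $p_m\leq\rho(D)$ and $\rho(1200D)\leq1201D\leq10^5p_m$, and the fact that the exponents in Lemma~\ref{lem:main} are at least $1$.

Suppose that $p_m\geq10^4\nu$, which always holds when $\nu<10\ell$. Take $\psi=\chi_D-\chi_{D'}$ with $D'=10^{-4}p_m$. Then $D'\geq\max(\nu,10\ell)$, so $D'$ is admissible, and
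\[
 10^{-5}p_m\leq\rho(D'),\qquad\rho(1200D')\leq1201D'<p_m/4.
\]
The first line of~\eqref{eq:three} follows from~\eqref{eq:pass} for $D$ and~\eqref{eq:stop} for $D'$. The second follows from~\eqref{eq:pass} for both $D$ and $D'$, and the third from~\eqref{eq:stop} for both.

Suppose instead that $p_m<10^4\nu$, so that $\nu\geq10\ell$. Take $\psi=\chi_D$. The first and third lines of~\eqref{eq:three} follow from~\eqref{eq:pass} and~\eqref{eq:stop}. The number $\nu$ is itself admissible, and its value of $\rho_-$ is $\sqrt2e^{-5/2}\nu>\nu/10$. Thus~\eqref{eq:small} gives
\begin{equation}\label{eq:below}
 |zJ_\nu(z)|\leq100\nu\,2^{-\ell}\cdot z/(\nu/10),\qquad 0<z\leq\nu/10.
\end{equation}
Since $10^{-5}p_m<\nu/10$ and $\nu\leq D$, the second line follows from~\eqref{eq:below} and~\eqref{eq:pass}.

It remains to prove~\eqref{eq:tail}, where $p_S\leq z_0$. If $\nu\geq10\ell$, then~\eqref{eq:below} applies and we take $T=0$. If $\nu<10\ell$, let $z^\nu T(z^2)$ consist of the first $3\cdot10^5\ell$ terms of the power series of $J_\nu$. For $z\leq10^5\ell$, the bound~\eqref{eq:term} shows that each omitted term $R_j(z)/z$ has modulus at most $4^{-j}$. The coefficients follow in $\bigO(\ell)$ operations from their common factor $2^{-\nu}/\Gamma(\nu+1)$, which Lemma~\ref{lem:gamma} supplies. The error in that factor contributes at most $C2^{-\ell}$, because $|J_\nu(z)|\leq1$~\cite[(10.14.1)]{DLMF}.
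\end{proof}

\section{A fast evaluation scheme for arbitrary nodes}\label{sec:scheme}
\subsection{Trigonometric sums}
The next lemma combines the techniques of~\cite{DR,GL,PRT}. We claim no novelty for it, and include a proof to fix the operation count.

\begin{lemma}\label{lem:nufft}
Let $x_1,\dots,x_n$ be real and let $Q\geq\ell$ be an integer. There is a matrix $G$ with $|G_{kq}-e^{\ii qx_k}|\leq2^{-\ell}$ for $1\leq k\leq n$ and $|q|\leq Q$, such that each of $G$ and $G^\intercal$ can be applied with one DFT of length less than $16Q$ and $\bigO((n+Q)\Lambda)$ other operations. The length is a power of two.
\end{lemma}
\begin{proof}
Let $H$ be the power of two with $8Q\leq H<16Q$. Reduce $x=x_k$ to $[0,2\pi)$, and put $u=Hx/(2\pi)$ and $\xi=q/H$. Poisson summation gives
\[
 \frac{e^{\pi\ell\xi^2}}{\sqrt\ell}\sum_{j\in\mathbb Z}e^{-\pi(j-u)^2/\ell}e^{2\pi\ii qj/H}=e^{\ii qx}\sum_{d\in\mathbb Z}e^{-\pi\ell(d^2-2d\xi)}e^{-2\pi\ii du}.
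\]
Since $|\xi|\leq1/8$, the terms with $d\neq0$ contribute at most $3e^{-2\ell}$. Let $g=\lfloor u/\ell\rfloor$, and define $G_{kq}$ by keeping the terms with $(g-1)\ell\leq j\leq(g+2)\ell$ on the left. The omitted terms have $|j-u|>\ell$ and contribute at most $3e^{-3\ell}$. This proves the error bound.

The matrix $G$ is the product of a matrix of Gaussian weights, a zero-padded DFT of length $H$, and a diagonal matrix. Group the points by their value of $g$, which gives $\bigO(Q/\ell)$ groups. With $j=(g-1)\ell+d$ and $v=u-(g-1)\ell$, the weight is
\[
 e^{-\pi(j-u)^2/\ell}=e^{-\pi v^2/\ell}\,\bigl(e^{2\pi v/\ell}\bigr)^d\,e^{-\pi d^2/\ell},\qquad0\leq d\leq3\ell.
\]
The weights of a group with $n_g$ points thus form a Vandermonde matrix between two diagonal matrices. By Section~\ref{sec:poly} this matrix or its transpose costs $\bigO((n_g+\ell)\Lambda)$ operations to apply. Summing over $g$ completes the proof.
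\end{proof}

\subsection{Coupling the scales}
First compute the data of Proposition~\ref{prop:powers}. Put $u_k=\log(1/r_k)$ and $v_n=\log(\bar p/\omega_n)$, with the value $+\infty$ for a zero node. Sort the nodes into $S+1$ groups according to
\[
 a(k)=\min\{S,\lfloor u_k/\delta\rfloor\},\qquad b(n)=\min\{S,\lfloor v_n/\delta\rfloor\}.
\]
Let $z=r_k\omega_n$ and $m=a(k)+b(n)$. If $m\geq S$, then $z\leq p_S$ and~\eqref{eq:tail} applies. If $m<S$, then $p_{m+2}\leq z\leq p_m$ and~\eqref{eq:block} applies, with
\[
 (\bar p/z)^{\ii qh}=e^{\ii qhu_k}e^{\ii qhv_n}.
\]
Because $h$ is the same for all scales, one Fourier transform per group serves all of its interactions. Writing $T(x)=\sum_jT_jx^j$, we proceed as follows.
\begin{enumerate}
\item For each $b<S$, use Lemma~\ref{lem:nufft} to compute
\[
 g_{b,q}\approx\sum_{n:\,b(n)=b}\frac{c_n}{\omega_n}e^{\ii qhv_n},\qquad|q|\leq Q_b.
\]
\item Set all $y_{a,q}=0$. For each pair $(a,b)$ with $a+b<S$ and each $|q|\leq Q_{a+b}$, add $\beta_{a+b,q}\,g_{b,q}$ to $y_{a,q}$.
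\item For each $a<S$, use Lemma~\ref{lem:nufft} to compute
\[
 \tilde f_k\approx\frac1{r_k}\sum_{|q|\leq Q_a}y_{a,q}e^{\ii qhu_k},\qquad a(k)=a.
\]
Set $\tilde f_k=0$ when $a(k)=S$.
\item For $0\leq b\leq S$ and $0\leq j\leq\deg T$, compute $\tau_{b,j}=\sum_{n:\,b(n)\geq b}c_n\omega_n^{\nu+2j}$. Add $r_k^\nu\sum_jT_j\,\tau_{S-a(k),j}\,r_k^{2j}$ to each $\tilde f_k$.
\end{enumerate}

\begin{theorem}\label{thm:main}
Let $\nu\geq0$ be real, $p>0$, $0<\epsilon\leq1/10$ and $L=\log(1/\epsilon)$. Let $r_1,\dots,r_M\in[0,1]$ and $\omega_1,\dots,\omega_N\in[0,p]$, and let $Z$ be the number of roots of $J_\nu$ in $(0,p]$. Take $\ell=\lceil2L\rceil+C_0$, where $C_0$ is a sufficiently large absolute integer. Then the algorithm above returns $\tilde{\mathbf J}\underline c$, where the matrix $\tilde{\mathbf J}$ does not depend on $\underline c$ and
\[
 \max_{k,n}\bigl|\tilde{\mathbf J}_{kn}-J_\nu(r_k\omega_n)\bigr|\leq\epsilon\min\Bigl\{1,\Bigl(\frac{Z+1}{\nu+1}\Bigr)^{1/3}\Bigr\}.
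\]
It uses DFTs whose lengths are powers of two with sum $\bigO(Z+L)$, and
\[
 \bigO\bigl((M+N+Z+L)(\log L)^2\bigr)
\]
other exact operations. With schoolbook polynomial arithmetic, $(\log L)^2$ is replaced by $L$. All implied constants are absolute.
\end{theorem}
\begin{proof}
The algorithm is linear in $\underline c$. Fix $k$ and $n$, and let $z=r_k\omega_n$ and $m=a(k)+b(n)$. If $m\geq S$, then only step 4 contributes to $\tilde{\mathbf J}_{kn}$, and it gives $z^\nu T(z^2)$. If $m<S$, then only steps 1--3 contribute. Since $Q_m\leq\min(Q_{a(k)},Q_{b(n)})$, they give
\[
 \tilde{\mathbf J}_{kn}=\frac1z\sum_{|q|\leq Q_m}\beta_{m,q}G_{kq}G'_{nq},
\]
where $G$ and $G'$ are the matrices of Lemma~\ref{lem:nufft} for the two groups. Each product $G_{kq}G'_{nq}$ is within $3\cdot2^{-\ell}$ of $(\bar p/z)^{\ii qh}$. By~\eqref{eq:block} and~\eqref{eq:tail}, the error in every entry is at most $CE\leq Ce^{-\ell/2}\gamma$. This is at most $\epsilon\gamma$ when $C_0$ is large enough.

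Each node takes part in at most one of the nonuniform transforms of steps 1 and 3. These steps therefore use DFTs of total length at most $32\sum_mQ_m=\bigO(W)$, and $\bigO((M+N+W)\Lambda)$ other operations. There are $m+1$ pairs with $a+b=m$, so the number of updates in step 2 is
\[
 \sum_{m<S}(m+1)(2Q_m+1)\leq CW\sum_{m\geq0}(m+1)2^{-m}=\bigO(W).
\]
Step 4 consists of a transposed Vandermonde product for each group of frequencies, cumulative sums over $b$, and a Vandermonde product for each group of radii. It costs $\bigO((M+N+(S+1)\ell)\Lambda)$ operations. We have $(S+1)\ell=\bigO(W)$, because $S\ell\leq\sum_mQ_m$ and $\ell\leq W$. The setup costs $\bigO(M+N+W\Lambda)$. Finally $\ell=\bigO(L)$, so $W=\bigO(Z+L)$.
\end{proof}

The algorithm does not need to know $Z$, which appears only in the analysis. The factor $\gamma$ keeps the error bound meaningful for very large orders, where the maximum of $|J_\nu|$ is itself of order $\nu^{-1/3}$.

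\section{Schl\"omilch expansions, Fourier--Bessel expansions and the DHT}\label{sec:tasks}
\subsection{The three tasks}
Each root $j_{\nu,n}$ increases with $\nu$~\cite[Sec.~10.21(iv)]{DLMF}, and $j_{0,n}\geq(n-1/4)\pi$~\cite[Sec.~3.3.1]{Townsend}. Taking $p=\omega_N$, we therefore have $Z\leq N$ in each of the tasks (1)--(3). Theorem~\ref{thm:main} gives the following result.

\begin{corollary}\label{cor:tasks}
Let $\nu\geq0$ and $e^{-N}\leq\epsilon\leq1/10$, and suppose that the nodes are given. Each of the tasks (1)--(3) can be carried out with an error of at most $\epsilon\|\underline c\|_1$ in every component, at the cost~\eqref{eq:tasks}. In tasks (1) and (2) the $N$ points $r_k\in[0,1]$ are arbitrary. With schoolbook polynomial arithmetic the cost is $\bigO(N\log(N/\epsilon))$. With fast polynomial arithmetic and the DFT of~\cite{OpenAI} it is
\begin{equation}\label{eq:below-nlogn}
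 \bigO\bigl(N(\log N)^{1-10^{-13}}+N(\log\log(1/\epsilon))^2\bigr).
\end{equation}
The implied constants do not depend on $\nu$.
\end{corollary}

\subsection{Accuracy in the spectral norm}
The DHT is often used in the symmetric normalization~\cite{Johnson}
\[
 U_{kn}=\sqrt{w_kw_n}\,J_\nu\Bigl(\frac{j_{\nu,k}j_{\nu,n}}{j_{\nu,N+1}}\Bigr),\qquad w_n=\frac2{j_{\nu,N+1}J_{\nu+1}(j_{\nu,n})^2},
\]
in which it is approximately its own inverse. For this matrix the natural measure of error is the spectral norm.

\begin{corollary}
Let $\nu\geq0$ and $e^{-N}\leq\epsilon\leq1/10$. Given the roots and the weights $w_n$, one can apply a matrix $\tilde U$ with $\|\tilde U-U\|_2\leq\epsilon$ within the operation counts of Corollary~\ref{cor:tasks}, with $\epsilon/N$ in place of $\epsilon$.
\end{corollary}
\begin{proof}
Let $x=j_{\nu,n}$, so that $x>\nu$. The Wronskian relation gives $|J_{\nu+1}(x)Y_\nu(x)|=2/(\pi x)$, and
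\[
 J_\nu(x)^2+Y_\nu(x)^2\leq\frac2{\pi\sqrt{x^2-\nu^2}}
\]
by~\cite[Sec.~13.74]{Watson}. Hence $w_n\leq\pi x/\sqrt{x^2-\nu^2}$. The bound $j_{\nu,1}\geq\nu+\nu^{1/3}$~\cite{QW} now gives $w_n\leq\pi(1+\nu^{2/3}/2)^{1/2}\leq C(\nu+1)^{1/3}$.

Apply Theorem~\ref{thm:main} with accuracy $\epsilon'$, and scale the rows and columns by the square roots of the weights. Since $Z=N$, every entry has an error of at most $C(N+1)^{1/3}\epsilon'$. Thus $\|\tilde U-U\|_2\leq CN^{4/3}\epsilon'$, and we take $\epsilon'=\epsilon/(CN^{4/3})$. Then $\log(1/\epsilon')=\bigO(\log(N/\epsilon))=\bigO(N)$.
\end{proof}

\subsection{The Fourier transforms cannot be avoided}\label{sec:converse}
For $\nu=1/2$ the DHT is a diagonally scaled discrete sine transform. For arbitrary nodes, the sums~\eqref{eq:sums} of any fixed order also contain the DFT, in the following sense.

\begin{proposition}\label{prop:converse}
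Fix $\nu\geq0$ and an integer $A\geq1$, and let $N\geq2$. The DFT of length $N$ can be applied with entrywise error $\bigO(N^{-A})$ using $\bigO(N)$ operations and $3A$ evaluations of~\eqref{eq:sums}, each with $M=N$, $p=8\pi N$ and entrywise error at most $N^{-2A-2}$. The implied constants depend on $\nu$ and $A$.
\end{proposition}
\begin{proof}
For $0\leq k,n<N$ let $r_k=(N+k)/(2N)$, $\omega_n=4\pi(N+n)$ and $z=r_k\omega_n$. Then $2\pi N\leq z\leq8\pi N$ and $e^{\ii z}=e^{2\pi\ii kn/N}$. With $\theta=z-(2\nu+1)\pi/4$, Hankel's expansions~\cite[Sec.~10.17]{DLMF} read
\[
 \sqrt{\frac{\pi z}2}\begin{pmatrix}J_\nu(z)\\J_\nu'(z)\end{pmatrix}=V(1/z)\begin{pmatrix}\cos\theta\\\sin\theta\end{pmatrix}+\bigO(z^{-A}),
\]
where $V$ is a $2\times2$ polynomial matrix with $V(0)=\operatorname{diag}(1,-1)$. Inverting $V$ as a power series gives constants $\alpha_d$ and $\alpha_d'$ with
\[
 e^{\ii z}=\sum_{d=0}^{A-1}z^{1/2-d}\bigl(\alpha_dJ_\nu(z)+\alpha_d'J_\nu'(z)\bigr)+\bigO(z^{-A}).
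\]
Let $\lambda=N^{-A-2}$ and replace $J_\nu'(z)$ by $(J_\nu(z)-J_\nu((1-\lambda)z))/(\lambda z)$. Since $J_\nu''$ is bounded on $[1,\infty)$, this adds an error of $\bigO(\lambda z^{3/2})=\bigO(N^{-A})$. Powers of $z$ act as diagonal scalings of the rows and columns. What remains is $3A$ sums of the form~\eqref{eq:sums}, with radii $r_k$ or $(1-\lambda)r_k$. Their entrywise errors are multiplied by $\bigO(1/\lambda)$.
\end{proof}

\section*{Conclusion}
Filtering the Mellin integral scale by scale reduces Hankel sums of any real order $\nu\geq0$ to Fourier transforms whose total length is proportional to the number of roots of $J_\nu$ in range, plus $\log(1/\epsilon)$. In exact arithmetic, and for accuracies polynomial in $1/N$, the DHT and the Schl\"omilch and Fourier--Bessel expansions then cost $\bigO(N\log N)$ operations with a constant independent of the order. A floating-point version would need smaller constants and an analysis of rounding errors. In particular, it would have to deal with the cancellation in the power series of step 4 and with the conditioning of fast polynomial arithmetic.

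\end{document}
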